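# Harmless noise reduction for high-dimensional time series data

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a denoiser *harmless* if its mean squared error never exceeds that of the raw data. We ask whether harmless denoisers exist when the signal is an arbitrary sequence in an unknown subspace of dimension at most $r$, the noise is i.i.d. Gaussian with completely unknown covariance, and there are no replicates. For $n$ series of length $T$, one other than the identity exists if and only if $r<\min(n,T)$. If $T\ge 4r+40$, an explicit singular value shrinker is harmless for every $n$ and attains the minimax rate under isotropic noise. For fixed $n$ and stationary ergodic Gaussian signals, we determine exactly which denoising matrices are limits of harmless denoisers. If no combination of the factors is white noise, the MSE-optimal projection of Wouters and Diks is such a limit when $r$ equals the number of factors. For larger $r$ this can fail, and a condition with threshold one half decides. The existence results extend to data with a known bound and independent centered noise of any law. For noise that is merely uncorrelated, only the identity is harmless.

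## 1 Introduction

Large panels of time series arise in macroeconomics, finance and the environmental sciences. They are often described as a few latent factors observed with noise (Stock and Watson, 2002; Lam et al., 2011). Since the dynamics of the factors are rarely known, it is attractive to remove the noise first and choose a model afterwards.

Wouters and Diks (2026) develop this idea for white noise with an arbitrary covariance matrix. They show that the best projection onto the dynamic space is in general oblique, and that a plug-in estimate of it converges at rate $T^{-1/2}$ in fixed dimension. Their benchmark is the error of the raw data. In their simulations the method usually beats this benchmark by a wide margin, but for short and weakly predictable series it can make the data worse. A practitioner cannot check this directly, because the signal is unobserved.

This paper asks whether that risk can be removed. Is there a denoiser that is at least as accurate as the raw data for every signal, every noise covariance and every sample size, and that still converges to the optimal projection?

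It is not obvious that any denoiser other than the identity meets the first requirement. Stein-type improvements use the noise covariance or an independent estimate of it, and neither is available here. Principal components do not help by themselves. With one signal direction of variance $1$ and one orthogonal noise direction of slightly larger variance, the first component converges to the noise, which almost doubles the error.

**Our contributions.** First, we show that a bound $r$ on the signal dimension can replace all knowledge of the noise covariance. Under i.i.d. Gaussian noise, the raw data can be uniformly improved exactly when $r<\min(n,T)$ (Theorem 1). For $T\ge4r+40$, one singular value decomposition gives a harmless denoiser that is also rate-optimal under isotropic noise (Theorem 2). Both results allow $n\gg T$.

Second, we examine the role of Gaussianity. The threshold is the same for data with a known bound and independent centered noise, however heteroskedastic. If the noise is only uncorrelated, no improvement is possible (Theorem 3).

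Third, for Gaussian noise or bounded data as above, we turn any estimated denoising matrix into a harmless denoiser (Theorem 4). For fixed $n$ and ergodic signals, we give a condition under which its limit is preserved, and show that this condition is necessary for Gaussian data (Theorem 5). If $r$ is the true dimension and no combination of the factors is white, the optimal projection always satisfies the condition. One spare dimension can make it unattainable (Theorem 6).

**Related literature.** One strand concerns exact risk domination. James and Stein (1961) and Efron and Morris (1972) improve on a Gaussian vector or matrix; see Matsuda and Strawderman (2022) for later developments. Unknown covariance is treated by Berger et al. (1977), Konno (1991), Chételat and Wells (2012) and Tsukuma and Kubokawa (2015). These are the closest results to ours. They leave the mean unrestricted but require an observed, independent Wishart matrix. We know of no earlier domination result that needs neither the covariance nor such a matrix. We use the identity of Stein (1981), applied to spectral estimators as in Candès et al. (2013), and the shrinker in Theorem 2 has the positive-part Efron–Morris form.

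A second strand studies low-rank denoising under structured noise. Nadakuditi (2014) and Donoho et al. (2023) adapt to an unknown noise spectrum, given the rank or a bound on it. Heteroskedastic models are treated by Zhang and Mondelli (2024), Landa et al. (2026) and, for time series, Zhao and Chen (2026). This work aims at asymptotic accuracy or error rates under conditions on the noise, whereas we require an exact inequality for all covariances.

A third strand underlies Theorems 4 and 5. The set of noise covariances compatible with a spectrum is familiar from errors-in-variables models (Anderson and Deistler, 1984). Leaving a baseline only when all plausible models agree is the principle of safe policy improvement (Ghavamzadeh et al., 2016). That principle gives a guarantee with high probability. We make it exact in expectation, by paying for the rare failures with the gain from Theorem 1 or 3.

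## 2 Methodology

We observe $y_t=x_t+\varepsilon_t\in\mathbb R^n$ for $t=1,\dots,T$, collected in $(n\times T)$-matrices as
$$Y=X+E,\qquad \operatorname{rank}X\le r .$$
The integer $r\ge1$ is given, and $X$ is otherwise an arbitrary deterministic matrix. Random signals that are independent of the noise are covered by conditioning. We consider three classes of noise.

- **(G)** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succeq0$ unknown and possibly singular.
- **(B)** The $\varepsilon_t$ are independent with mean zero, and $\|y_t\|\le b$ almost surely for a known $b>0$.
- **(W)** The $\varepsilon_t$ have mean zero, are uncorrelated over time, and have a common unknown covariance matrix.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. The eigenvalues of $S=YY^\top$ are $\lambda_1\ge\dots\ge\lambda_n$.

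### 2.1 Harmless noise reduction

A denoiser is a measurable map $\hat X=Y-g(Y)$, and we call $g$ its correction. Its excess loss over the raw data is
$$\Delta(g)=\|\hat X-X\|^2-\|Y-X\|^2=\|g\|^2-2\langle E,g\rangle .$$
The denoiser is **harmless** for a noise class if $\mathbb E\Delta(g)\le0$ for every $X$ of rank at most $r$ and every noise in the class. Each class contains the zero noise, so every harmless denoiser satisfies
$$g(Y)=0\quad\text{whenever }\operatorname{rank}Y\le r. \tag{2.1}$$

For $r<T$, fix a deterministic orthogonal projector $\Pi$ of rank $r$ on $\mathbb R^T$ with $X\Pi=X$, and put $\Pi^\perp=I-\Pi$. Then
$$W=Y\Pi^\perp Y^\top=E\Pi^\perp E^\top$$
is a Wishart matrix under (G). It is unobserved, because $\Pi$ is unknown. However, $S-W$ is positive semi-definite of rank at most $r$, and this will suffice.

For an integer $k\ge1$, define the threshold
$$\tau_k=\max_{k<j\le n}\ \frac{j-k}{\lambda_1^{-1}+\dots+\lambda_j^{-1}},$$
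with $1/0=\infty$, and with $\tau_k=0$ if $k\ge n$. It is positive exactly when $\operatorname{rank}Y>k$, and it is then the unique solution of
$$\sum_i(1-\tau/\lambda_i)_+=k. \tag{2.2}$$
Each term is below one, so at least $k+1$ terms are positive. Also $(k+1)(1-\tau_k/\lambda_{k+1})\le k$. Hence
$$\lambda_{k+1}/(k+1)\le\tau_k\le\lambda_{k+1}. \tag{2.3}$$

With $\tau=\tau_k$, let $D$ be the function of $S$ with eigenvalues $\min(1,\tau/\lambda_i)$, and let $R=\tau(S+\tau I)^{-1}$. Let $D'$ and $R'$ be the same functions of $Y^\top Y$. Then
$$R\preceq D\preceq2R,\qquad R'\preceq D'\preceq 2R',\qquad \operatorname{Tr}D'=T-k. \tag{2.4}$$
When $\tau=0$, we set $DY=RY=R^{1/2}Y=0$.

### 2.2 Denoising under Gaussian noise

We need two consequences of Stein's identity, both proved in Appendix A. In both lemmas we assume (G) with $\Sigma\succ0$ and $r\le k<\min(n,T)$.

**Lemma 1.** *Let $f(S)$ be $D$, $R$ or $R^{1/2}$. Let $\Theta$ be a deterministic orthogonal projector on $\mathbb R^T$, and let $V=Y\Theta Y^\top$. Write matrix entries in an eigenbasis of $S$. Let $f_a=f(\lambda_a)$, and let $f_{ab}$ be the divided difference of $f$ at $\lambda_a,\lambda_b$ for fixed $\tau$. Then*
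$$\mathbb E\langle E\Theta,f(S)Y\rangle=\mathbb E[I_1+I_2+I_3],$$
*where*
$$I_1=\sum_a\Sigma_{aa}\Big(f_a\operatorname{Tr}\Theta+\sum_jf_{aj}V_{jj}\Big),\qquad I_2=\sum_{a,b}f_{ab}\Sigma_{ab}V_{ab}.$$
*The term $I_3$ is nonnegative if $\Theta=I$. Moreover, $|I_3|\le2\operatorname{Tr}[\Sigma D]$ if $f(S)=D$, and $|I_3|\le3\operatorname{Tr}[\Sigma R]$ if $f(S)=R$.*

**Lemma 2.** *With $A=\mathbb E\operatorname{Tr}[\Sigma R]$,*
$$\tfrac12(T-r-k-8)\,A\ \le\ \mathbb E\operatorname{Tr}[RW]\ \le\ (T-r+3)\,A .$$

Our first result settles when the raw data can be improved.

**Theorem 1.** *A denoiser other than the identity that is harmless for (G) exists if and only if $r<\min(n,T)$. In that case, take $\tau=\tau_r$ and $c=1/(16r+8)$. The correction $g_0=cR^{1/2}Y$ satisfies*
$$\mathbb E\Delta(g_0)\le-\tfrac12c^2\,\mathbb E\lambda_{r+1}$$
*for every $X$ of rank at most $r$ and every $\Sigma\succeq0$.*

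*Proof.* If $r\ge\min(n,T)$, then (2.1) leaves only the identity. Let $r<\min(n,T)$. The correction is continuous with linear growth (Appendix A), so both sides are continuous in $\Sigma$ and we may assume $\Sigma\succ0$.

Apply Lemma 1 to $g=R^{1/2}Y$ with $\Theta=I$, so that $V=S$ is diagonal. Put $h_j=1-f_j^2=\lambda_j/(\lambda_j+\tau)$. From $\lambda_j=\tau(f_j^{-2}-1)$ we obtain
$$f_{aj}\lambda_j=-\frac{f_a^2}{f_a+f_j}\,h_j .$$
For $j\ne a$ this is at least $-f_ah_j$. For $j=a$ it equals $-f_ah_a/2$, and it occurs once in $I_1$ and once in $I_2$. Therefore
$$I_1+I_2\ge\Big(T-\sum_jh_j\Big)\sum_a\Sigma_{aa}f_a=\operatorname{Tr}R'\cdot\operatorname{Tr}[\Sigma R^{1/2}]\ge\frac{T-r}2\operatorname{Tr}[\Sigma R],$$
by (2.4). Since $I_3\ge0$, Lemma 2 gives
$$\mathbb E\langle E,g\rangle\ge\frac{T-r}{2(T-r+3)}\,\mathbb E\operatorname{Tr}[RW]\ge\frac18\,\mathbb E\operatorname{Tr}[RW].$$

The nonzero eigenvalues of $Y^\top RY$ are the nonzero $\tau h_i$. By Ky Fan's inequality,
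$$\operatorname{Tr}[RW]=\operatorname{Tr}[\Pi^\perp Y^\top RY]\ge\tau\sum_{i>r}h_i .$$
By (2.3) we have $h_{r+1}\ge1/2$, so
$$\|g\|^2=\tau\sum_ih_i\le(2r+1)\,\tau\sum_{i>r}h_i .$$
Together these give $\mathbb E\langle E,g\rangle\ge c\,\mathbb E\|g\|^2$, and hence $\mathbb E\Delta(cg)\le-c^2\,\mathbb E\|g\|^2$. Finally, $\|g\|^2\ge(r+1)\tau/2\ge\lambda_{r+1}/2$ by (2.3). ∎

The mechanism is as follows. Shrinkage pays off in proportion to the noise in the weak directions of the sample, which is measured by $\operatorname{Tr}[\Sigma R]$. At most $r$ directions can be signal, so the rest of the sample spectrum bounds this noise from below in expectation. We never need to know which directions are signal. By (2.1), the improvement is strict in every model in which a harmless denoiser could improve at all.

The step $c$ is small because Theorem 1 covers samples as short as $T=r+1$. Moderately longer samples permit a full step.

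**Theorem 2.** *Let $T\ge4r+40$ and let $n$ be arbitrary. Given the singular value decomposition $Y=\sum_i\sqrt{\lambda_i}\,u_iv_i^\top$ over the nonzero $\lambda_i$, put*
$$\hat X=\sum_i\Big(1-\frac{\tau_{2r}}{\lambda_i}\Big)_+\sqrt{\lambda_i}\,u_iv_i^\top .$$
*This denoiser is harmless for (G). More precisely, for every $X$ of rank at most $r$ and every $\Sigma\succeq0$,*
$$\mathbb E\|\hat X-X\|^2\le T\operatorname{Tr}\Sigma-\Big(1-\frac{8\sqrt r+16}{T-3r-8}\Big)\,\mathbb E\sum_i\min(\lambda_i,\tau_{2r}), \tag{2.5}$$
$$\mathbb E\|\hat X-X\|^2\le36\,r\,\big(\operatorname{Tr}\Sigma+T\|\Sigma\|_{\rm op}\big). \tag{2.6}$$

*Proof.* The correction is $DY$ with $k=2r$. The factor in (2.5) is nonnegative because $8\sqrt r\le r+16$. If $2r\ge n$, then $\hat X=Y$ and (2.5) is an equality. Otherwise we may again assume $\Sigma\succ0$.

Let $\nu=\operatorname{Tr}[DS]=\sum_i\min(\lambda_i,\tau)$. Equation (2.2) gives $\|DY\|^2=\nu-2r\tau$. Since $Y^\top DY\preceq\tau I$,
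$$\langle E\Pi^\perp,DY\rangle=\langle Y\Pi^\perp,DY\rangle\ge\nu-r\tau .$$
It follows that
$$\Delta(DY)\le-\nu-2\langle E\Pi,DY\rangle. \tag{2.7}$$

Apply Lemma 1 with $f(S)=D$ and $\Theta=\Pi$. For nonzero eigenvalues, $V_{ab}=\sqrt{\lambda_a\lambda_b}\,\pi_{ab}$ with $\pi_{ab}=v_a^\top\Pi v_b$, and the other entries of $V$ vanish. Here $\sum_a\pi_{aa}\le r$ and $\sum_{a,b}\pi_{ab}^2\le r$.

The function $f$ is nonincreasing. The function $\lambda f(\lambda)=\min(\lambda,\tau)$ is nondecreasing and has divided difference $f_a+\lambda_bf_{ab}$. Hence $\lambda_b|f_{ab}|\le f_a$. This shows that $I_1\ge0$ and, by symmetry, that $\sqrt{\lambda_a\lambda_b}\,|f_{ab}|\le\sqrt{f_af_b}$. By the Cauchy–Schwarz inequality,
$$|I_2|\le\sqrt r\,\|D^{1/2}\Sigma D^{1/2}\|\le\sqrt r\operatorname{Tr}[\Sigma D].$$
Now use $D\preceq2R$, Lemma 2 and $\operatorname{Tr}[RW]\le\nu$ to get
$$\mathbb E\langle E\Pi,DY\rangle\ge-2(\sqrt r+2)A\ge-\frac{4(\sqrt r+2)}{T-3r-8}\,\mathbb E\nu .$$
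With (2.7), this proves (2.5).

For (2.6), suppose first that $\tau>0$, and write $\hat X-X=(I-D)E-DX$. Since $0\preceq I-D\preceq I$ has trace $2r$, the first term has norm at most $\sqrt{2r}\,\|E\|_{\rm op}$. Weyl's inequality gives $\|DY\|_{\rm op}^2\le\tau\le\lambda_{r+1}\le\|E\|^2_{\rm op}$, so $\|DX\|\le2\sqrt r\,\|E\|_{\rm op}$. Thus
$$\|\hat X-X\|^2\le12\,r\,\|E\|_{\rm op}^2 .$$
This also holds if $\tau=0$, since $E$ then has rank at most $3r$. Gordon's (1985) inequality gives $\mathbb E\|E\|_{\rm op}\le\sqrt{\operatorname{Tr}\Sigma}+\sqrt{T\|\Sigma\|_{\rm op}}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|E\|_{\rm op}\le\|\Sigma\|_{\rm op}$. Hence $\mathbb E\|E\|^2_{\rm op}\le3(\operatorname{Tr}\Sigma+T\|\Sigma\|_{\rm op})$. ∎

Relative to the raw data, the error is therefore at most
$$\min\Big\{1,\ 36\,r\Big(\frac1T+\frac{\|\Sigma\|_{\rm op}}{\operatorname{Tr}\Sigma}\Big)\Big\}.$$
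In long samples, noise that is spread over many directions is removed almost entirely. For $\Sigma=\sigma^2I$ and $r\le n$, the bound (2.6) has the minimax order $\sigma^2r(n+T)$. Indeed, the matrices of rank at most $r$ contain a linear space of dimension $r\max(n,T)$.

### 2.3 Denoising under non-Gaussian noise

**Theorem 3.** *(i) Let $r<\min(n,T)$, and let $p(Y)$ be the sum of the squares of all minors of $Y$ of order $r+1$. Put $c_b=\{(r+1)(Tb^2)^r\}^{-1}$. Under (B), the correction $g_0=\tfrac12c_b\nabla p$ satisfies $\|g_0\|\le\|Y\|$ and*
$$\mathbb E\Delta(g_0)\le-c_b\,\mathbb Ep(Y).$$

*(ii) For all $n$, $T$ and $r\ge1$, the identity is the only denoiser that is harmless for (W).*

*Proof.* (i) Let $\mu$ be one of the minors. It is multilinear in its columns, so $\mu(X+E)=\sum_J\mu_J$, where $\mu_J$ takes the columns in $J$ from $E$ and the others from $X$. The $\mu_J$ are orthogonal in $L^2$, because the noise columns are independent and centered. Also $\mu_\emptyset=0$, because $\operatorname{rank}X\le r$. Since $\langle E,\nabla\mu\rangle=\sum_J|J|\mu_J$,
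$$\mathbb E\langle E,\mu\nabla\mu\rangle=\sum_J|J|\,\mathbb E\mu_J^2\ge\mathbb E\mu^2 .$$
Summing over the minors gives $\mathbb E\langle E,g_0\rangle\ge c_b\,\mathbb Ep$.

By the Cauchy–Binet formula, $p$ is the elementary symmetric polynomial of degree $r+1$ in the $\lambda_i$. Its partial derivatives satisfy $0\le p_i\le(\operatorname{Tr}S)^r\le(Tb^2)^r$ and $\sum_i\lambda_ip_i=(r+1)p$. Therefore
$$\|g_0\|^2=c_b^2\sum_i\lambda_ip_i^2\le c_b\,p\le\operatorname{Tr}S,$$
and both claims follow.

(ii) Let $g$ be harmless. Fix any matrix $(a_1,\dots,a_T)$, and let $Y_\eta=(\eta_1a_1,\dots,\eta_Ta_T)$ with independent uniform signs $\eta_t$. For each $t$ and each sign $e$, let $X^{t,e}$ have column $t$ equal to $Tea_t$ and all other columns zero.

Given the signal $X^{t,e}$, generate $Y$ as follows. With probability $1/2$, draw $Y_\eta$ conditionally on $\eta_t=e$. Otherwise choose a time $j$ uniformly, put a Gaussian vector $w_j$ in column $j$, and set the other columns to zero. For $i\ne j$ we have $\mathbb Ey_iy_j^\top=0=x_ix_j^\top$. We can choose the means of the $w_j$ so that $\mathbb Ey_j=x_j$. We can then choose their covariances so that every $y_j$ has covariance $CI$, for a sufficiently large $C$. The resulting noise belongs to (W).

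By (2.1), $g$ vanishes in the second case. Harmlessness therefore gives
$$\mathbb E\big[\,\|g(Y_\eta)\|^2-2\langle Y_\eta-X^{t,e},g(Y_\eta)\rangle\ \big|\ \eta_t=e\,\big]\le0 .$$
Average over $t$ and $e$. The linear term disappears, since $T^{-1}\sum_tX^{t,\eta_t}=Y_\eta$. Thus $\mathbb E\|g(Y_\eta)\|^2=0$, and $g(a_1,\dots,a_T)=0$. ∎

Second-order assumptions suffice to define the optimal projection, but they do not suffice to estimate it without risk of harm. We leave open the case of independent noise that is neither Gaussian nor bounded.

### 2.4 Estimation

The denoisers above ignore the order of the observations. To use serial dependence, we start from any estimated denoising matrix $\hat P=\hat P(Y)$, such as the plug-in estimate of Wouters and Diks (2026), and put $\hat Q=I-\hat P$. We then move from $Y$ towards $\hat PY$ as far as every plausible noise covariance allows. From now on, $r<n$.

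Let $\hat\Sigma_y(j)=T^{-1}\sum_ty_{t+j}y_t^\top$, summed over the observed pairs, and let $\hat\Sigma_y=\hat\Sigma_y(0)$. The Bartlett spectral estimates
$$\hat F_\ell(\omega)=\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)e^{-\mathrm ij\omega}\,\hat\Sigma_y(j)$$
are positive semi-definite for any data. Put $\epsilon=T^{-1/4}$. We define a scale $s$, a gate $\mathcal A$ and a baseline correction $g_0$ for each noise class.

- Under (G), $s^2=\|Y\|^2/T$, the gate is $\mathcal A=\{\|Y\|^2<T\lambda_{r+1}\}$, and $g_0$ is taken from Theorem 1.
- Under (B), $s=b$ and $g_0$ is taken from Theorem 3. The gate is the event that the $(r+1)$-th eigenvalue of $\sum_ty_ty_t^\top$ is at least $b^2$ on each half of the sample.

If $T\le r$, we take $g_0=0$. The plausible noise covariances form the set
$$\hat{\mathcal N}=\big\{N:\ 0\preceq N\preceq\hat\Sigma_y,\ \operatorname{rank}(\hat\Sigma_y-N)\le r,\ N\preceq\hat F_\ell(\omega)+\epsilon s^2I\ \text{ for all }\omega\text{ and }\ell\le\log T\big\}$$
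of real symmetric matrices. Let $\hat\alpha$ be the largest $\alpha\in[0,1]$ such that
$$\alpha^2\operatorname{Tr}[\hat Q\hat\Sigma_y\hat Q^\top]-2\alpha\operatorname{Tr}[\hat QN]\le-5\epsilon s^2\quad\text{for all }N\in\hat{\mathcal N}. \tag{2.8}$$
We *accept* if $T\ge T_0$, the gate holds, $\hat{\mathcal N}$ is nonempty and $\hat\alpha$ exists. The **guarded denoiser** is
$$\hat X^{\rm g}=\begin{cases}Y-\hat\alpha\hat QY&\text{if we accept},\\ Y-g_0/T&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Under either (G) or (B), there is a choice of $T_0$, depending only on $n$, for which the guarded denoiser is harmless for every $T$ and every measurable $\hat P$.*

The proof is given in Appendix B. The purpose of this construction is to establish what is attainable. Its constants are conservative, and checking (2.8) is a non-convex problem.

### 2.5 Asymptotic theory

We now fix the process and let $T\to\infty$.

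**Assumption 1.** The signal is $x_t=U\xi_t$, where $U$ has $d\le r$ orthonormal columns, which span the dynamic space $\mathcal M$. The process $\{\xi_t\}$ is stationary and ergodic, with mean zero and finite variance. The noise is i.i.d., independent of the signal, and satisfies (G) or (B).

Let $\Sigma_y(j)$, $\Sigma_y$ and $F_\ell$ be the population versions of the quantities above, and define the compact set
$$\mathcal N_r=\big\{N\succeq0:\ \operatorname{rank}(\Sigma_y-N)\le r,\ N\preceq F_\ell(\omega)\text{ for all }\ell,\omega\big\}.$$
Note that $F_1=\Sigma_y$. We call a matrix $P$, with $Q=I-P$, **safe** if
$$\operatorname{Tr}[Q\Sigma_yQ^\top]\le2\operatorname{Tr}[QN]\quad\text{for all }N\in\mathcal N_r, \tag{2.9}$$
and **strictly safe** if all these inequalities are strict. A sequence of denoisers *converges to $P$* if $T^{-1}\|\hat X-PY\|^2\to0$ in probability.

**Theorem 5.** *Let Assumption 1 hold.*

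*(i) If $P$ is safe and $\hat P\to P$ in probability, then the guarded denoiser converges to $P$. If $P$ is strictly safe, then $\hat X^{\rm g}=\hat PY$ with probability tending to one.*

*(ii) Suppose that signal and noise are Gaussian. If some sequence of denoisers, each harmless for (G), converges to $P$, then $P$ is safe.*

The proof is in Appendix B. For Gaussian data, the safe matrices are thus exactly the matrices that are limits of harmless denoisers. In the strict case, the guarded denoiser inherits every rate in probability and every limit distribution of $\hat PY$.

## 3 Applications

### 3.1 Optimal and orthogonal denoising

Let $P_{\rm ortho}=UU^\top$, $\varepsilon_t^\parallel=P_{\rm ortho}\varepsilon_t$ and $\varepsilon_t^\perp=\varepsilon_t-\varepsilon^\parallel_t$. The MSE-optimal projection $P_{\rm opt}$ of Wouters and Diks (2026) subtracts from $P_{\rm ortho}y_t$ the linear regression of $\varepsilon_t^\parallel$ on $\varepsilon_t^\perp$. For both projections, $Q=I-P$ satisfies
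$$QU=0,\qquad q:=\operatorname{Tr}[Q\Sigma_yQ^\top]=\operatorname{Tr}[Q\Sigma_y]. \tag{3.1}$$
For $P_{\rm ortho}$ the trace identity follows from $Q^\top Q=Q$. For $P_{\rm opt}$ it holds because $Py_t$ and $Qy_t$ are uncorrelated. The number $q$ is the noise variance that $P$ removes.

**Assumption 2.** Every nonzero linear combination of the factors has a nonzero autocovariance at some nonzero lag.

Let $m=r-d$ be the number of spare dimensions, and put
$$\beta_m=\max\big\{\operatorname{Tr}[Q\Lambda]:\ 0\preceq\Lambda\preceq\bar N,\ \operatorname{rank}\Lambda\le m,\ \bar N\in\mathcal N_d\big\}.$$
For fixed $\bar N$, the maximum is the sum of the positive parts of the $m$ largest eigenvalues of $\frac12\bar N^{1/2}(Q+Q^\top)\bar N^{1/2}$.

**Theorem 6.** *Under Assumptions 1 and 2, a projection $P\in\{P_{\rm opt},P_{\rm ortho}\}$ is safe if and only if $\beta_m\le q/2$. In particular:*

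*(i) If $r=d$, both projections are safe, and they are strictly safe unless $\varepsilon_t^\perp=0$.*

*(ii) $P_{\rm ortho}$ is safe if and only if the $m$ largest principal components of $\varepsilon_t^\perp$ carry at most half of its variance.*

*(iii) Let $r>d$, and fix $\mathcal M$ and the noise covariance $\Sigma$ with $\operatorname{Cov}[\varepsilon^\parallel_t,\varepsilon_t^\perp]\ne0$. Then $P_{\rm opt}$ is not safe once the spectral density of $\{\xi_t\}$ is bounded below by a sufficiently large multiple of the identity.*

*Proof.* We first show that
$$\mathcal N_{d+m}=\{\bar N-\Lambda:\ \bar N\in\mathcal N_d,\ 0\preceq\Lambda\preceq\bar N,\ \operatorname{rank}\Lambda\le m\}. \tag{3.2}$$
The inclusion $\supseteq$ is immediate. Conversely, let $N\in\mathcal N_{d+m}$ and $C=\Sigma_y-N$. If $Ca=0$, the nonnegative function $a^\top(F_\ell(\omega)-N)a$ has integral zero and so vanishes. Then $a^\top x_t$ has no autocovariance at nonzero lags, and Assumption 2 gives $a\perp\mathcal M$. Hence $\ker C\subseteq\mathcal M^\perp$. In block form with respect to $\mathcal M\oplus\mathcal M^\perp$, this yields $\operatorname{rank}C=d+\operatorname{rank}C_{22}$. The matrix
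$$\Lambda=\begin{pmatrix}C_{12}C_{22}^+C_{21}&C_{12}\\C_{21}&C_{22}\end{pmatrix}$$
is therefore positive semi-definite of rank at most $m$, where $C_{22}^+$ is the pseudoinverse. The matrices $F_\ell(\omega)-N$ differ from $C$ only in the upper left block. Consequently $F_\ell(\omega)-N-\Lambda$ is a Schur complement of $F_\ell(\omega)-N$ padded with zeros. It is positive semi-definite and supported on $\mathcal M$. Thus $N+\Lambda\in\mathcal N_d$, which proves (3.2).

For $\bar N\in\mathcal N_d$, the same kernel argument shows that $\Sigma_y-\bar N$ has range $\mathcal M$. Hence $Q\bar N=Q\Sigma_y$. By (3.1) and (3.2), the minimum of $\operatorname{Tr}[QN]$ over $\mathcal N_r$ is $q-\beta_m$, so (2.9) reads $\beta_m\le q/2$.

Claim (i) follows from $\beta_0=0$. For (ii), $\bar N^{1/2}Q\bar N^{1/2}$ has the same nonzero eigenvalues as $Q\bar NQ=\operatorname{Var}[\varepsilon^\perp_t]$.

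For (iii), suppose that the spectral density is at least $\rho I/(2\pi)$. Then $\bar N=\Sigma+\rho UU^\top\in\mathcal N_d$. The covariance condition gives $UU^\top Q\Sigma=(P_{\rm ortho}-P_{\rm opt})\Sigma\ne0$. So there are a unit vector $u\in\mathcal M$ and a vector $w$ with $ww^\top\preceq\Sigma$ and $u^\top Qw>0$. Take
$$\Lambda=\tfrac12(\sqrt\rho\,u+w)(\sqrt\rho\,u+w)^\top\preceq\rho uu^\top+ww^\top\preceq\bar N .$$
Then $\beta_m\ge\frac12(\sqrt\rho\,u^\top Qw+w^\top Qw)\to\infty$ as $\rho\to\infty$, while $Q$ and $q$ stay fixed. ∎

Theorems 4, 5 and 6(i) answer the question in the introduction. Suppose that Assumptions 1 and 2 hold, that $r=d$, and that there is noise outside $\mathcal M$. Then any consistent plug-in version of $P_{\rm opt}$ can be changed on an event of vanishing probability so that it becomes harmless for all signals, all noise in the class and all sample sizes.

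Part (iii) shows why the dimension matters. A strong Gaussian signal with a positive spectrum could conceal a large amount of white noise inside $\mathcal M$. With a spare dimension, that noise could be correlated with the noise outside $\mathcal M$ in the opposite sense to the one that $P_{\rm opt}$ exploits. The orthogonal projection does not use this correlation, so its condition does not involve the signal.

### 3.2 A benchmark design

The simulations of Wouters and Diks (2026) use $n=50$, four Gaussian autoregressive factors, and eight noise modes with variances proportional to $(4/9)^{j-1}$. A fraction $\delta$ of the total noise is isotropic. We take Assumption 2 to hold.

With $r=4$, Theorem 2 applies for all $T\ge56$, and the optimal projection can be learned harmlessly for every orientation of the noise modes.

Now take $r=5$ in their variant with all modes orthogonal to $\mathcal M$, where the optimal and orthogonal projections agree. The leading mode has share $w=(5/9)/(1-(4/9)^8)\approx0.556$ of the structured noise. The condition in Theorem 6(ii) becomes
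$$(1-\delta)w+\frac\delta{50}\le\frac12\Big(1-\delta+\frac{46\,\delta}{50}\Big),$$
which holds for $\delta$ above approximately $0.114$. At their default value $\delta=0$, no denoiser that is harmless for all five-dimensional signals can converge to the optimal projection.

## Appendix A: Stein identities

*Proof of Lemma 1.* The nonzero eigenvalues of $S$ have a joint density, so almost surely none of them equals $\tau$. Put $J=\{i:\lambda_i>\tau\}$. Locally, $\tau=(|J|-k)/\sum_{j\in J}\lambda_j^{-1}$. Thus
$$G_i:=\frac{\partial\tau}{\partial\lambda_i}=\frac{(\tau/\lambda_i)^2}{\sum_{j\in J}\tau/\lambda_j}\le\frac\tau{\lambda_i}\quad(i\in J),\qquad G_i=0\quad(i\notin J).$$
So $\nabla\tau=2GY$, where $G$ is a function of $S$ with $0\preceq G\preceq D$. In particular, $G^2S\preceq\tau D$.

It follows that $\sqrt\tau$ is a Lipschitz function of the singular values. Each of the three corrections replaces a singular value $\sigma$ by $\sqrt\tau\,\psi(\sigma/\sqrt\tau)$, where $\psi(z)$ is $\min(z,1/z)$, $z/(1+z^2)$ or $z/\sqrt{1+z^2}$. In each case $\psi(0)=0$, and $\psi$, $\psi'$ and $z\psi'(z)$ are bounded. The corrections are therefore Lipschitz in $Y$, including where $\tau=0$.

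For a Lipschitz map $g$, Stein's identity gives
$$\mathbb E\langle E\Theta,g\rangle=\mathbb E\sum_{a,b,t,t'}\Sigma_{ab}\,\Theta_{t't}\,\frac{\partial g_{at}}{\partial Y_{bt'}} .$$
The sum does not depend on the orthonormal basis of $\mathbb R^n$, so at each point we evaluate it in an eigenbasis of $S$. In that basis, the differential of $f(S)$ at fixed $\tau$ has entries $f_{aj}(\mathrm dS)_{aj}$, by the Daleckii–Krein formula (Bhatia, 1997). With $\dot f=\partial f/\partial\tau\ge0$, we obtain
$$\frac{\partial g_{at}}{\partial Y_{bt'}}=f_a\delta_{ab}\delta_{tt'}+\sum_jf_{aj}\big(\delta_{ab}Y_{jt'}+\delta_{jb}Y_{at'}\big)Y_{jt}+2\dot f_aY_{at}\,G_bY_{bt'} .$$
The first two terms sum to $I_1+I_2$, and the last gives
$$I_3=2\sum_{a,b}\Sigma_{ab}\dot f_aV_{ab}G_b=2\big\langle\Sigma^{1/2}\dot f(S)Y\Theta,\ \Sigma^{1/2}GY\big\rangle .$$
If $\Theta=I$, then $V$ is diagonal and $I_3\ge0$. For $f(S)=D$ we have $\dot f(\lambda)=\mathbf 1_{\{\lambda>\tau\}}/\lambda$, and for $f(S)=R$ we have $\dot f(\lambda)=\lambda/(\lambda+\tau)^2$. In both cases $\lambda\dot f^2\le f/\tau$. Hence
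$$|I_3|\le2\sqrt{\operatorname{Tr}[\Sigma f(S)]\operatorname{Tr}[\Sigma D]},$$
and the stated bounds follow from $D\preceq2R$ and $2\sqrt2<3$. ∎

*Proof of Lemma 2.* Apply Lemma 1 with $f(S)=R$ and $\Theta=\Pi^\perp$. Then $V=W$, and the left side is $\mathbb E\operatorname{Tr}[RW]$. Here $f_{ab}=-f_af_b/\tau$ and $Y^\top RY/\tau=I-R'$, so
$$I_1=\operatorname{Tr}[\Sigma R]\operatorname{Tr}[\Pi^\perp R'],\qquad I_2=-\tau^{-1}\operatorname{Tr}[\Sigma RWR].$$
By (2.4), $(T-r-k)/2\le\operatorname{Tr}[\Pi^\perp R']\le T-r$. Since $0\preceq RWR\preceq RSR\preceq\tau R$, we have $-\operatorname{Tr}[\Sigma R]\le I_2\le0$. Adding the bound $|I_3|\le3\operatorname{Tr}[\Sigma R]$ completes the proof. ∎

## Appendix B: Analysis of the guarded denoiser

### B.1 Harmlessness

*Proof of Theorem 4.* By convexity, $\Delta(g_0/T)\le\Delta(g_0)/T$. This settles the case $T<T_0$. Below, $T$ is large in terms of $n$ only. Under (G) we may assume $\Sigma\ne0$, since otherwise the gate is closed and $g_0=0$.

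*Step 1: a good event.* Let $\hat F^X_\ell$ be the Bartlett estimate computed from $X$. Let $\mathcal G$ be the event that
$$\|E\Pi\|\le\epsilon s\sqrt T\quad\text{and}\quad\big\|\hat F_\ell(\omega)-\hat F_\ell^X(\omega)-EE^\top/T\big\|_{\rm op}\le\epsilon s^2\ \text{ for all }\omega\text{ and }\ell\le\log T .$$
Put $\sigma^2=\mathbb E\|Y\|^2/T$ under (G), and $\sigma=b$ under (B). In both cases $\|X\|^2\le T\sigma^2$, and the noise coordinates are sub-Gaussian with scale $O(\sigma)$.

The difference in the second condition is a sum of $O(\log T)$ matrices, with weights of modulus at most one. Their entries have the form
$$T^{-1}\sum_tx_{a,t+j}\,\varepsilon_{a',t}\qquad\text{or}\qquad T^{-1}\sum_t\varepsilon_{a,t+j}\,\varepsilon_{a',t}\ \ (j\ne0).$$
Splitting by the parity of $\lfloor t/|j|\rfloor$ turns the second sum into two sums of independent, centered, sub-exponential variables. By the Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2), each entry exceeds $\sigma^2T^{-1/3}$ in modulus with probability at most $4\exp(-c_1T^{1/3})$, where $c_1>0$ is absolute. The same probability bound holds for each of the $nr$ coordinates of $E\Pi$ exceeding $\sigma T^{1/6}$. Under (G), Gaussian concentration of $\|Y\|$ gives $s^2\ge\sigma^2/2$ outside probability $\exp(-c_1T)$. Hence, for large $T$ and uniformly over signal and noise,
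$$\mathbb P(\mathcal G^c)\le\exp(-T^{1/4}). \tag{B.1}$$

On $\mathcal G$, the matrix $N_0=W/T$ belongs to $\hat{\mathcal N}$. Indeed, $\hat\Sigma_y-N_0=Y\Pi Y^\top/T$ is positive semi-definite of rank at most $r$. Moreover $N_0\preceq EE^\top/T\preceq\hat F_\ell(\omega)+\epsilon s^2I$, because $\hat F^X_\ell\succeq0$.

*Step 2: acceptance on the good event.* Suppose that we accept, and put $h=\hat\alpha\hat QY$. Take any $N\in\hat{\mathcal N}$. From (2.8), the Cauchy–Schwarz inequality and $N\preceq\hat\Sigma_y$, we get
$$\|h\|^2\le2T\hat\alpha\operatorname{Tr}[\hat QN]\le2\|h\|\,\|Y\|.$$
So $\|h\|\le2\|Y\|\le2s\sqrt T$. On $\mathcal G$ we may use $N_0$ in (2.8), which gives
$$\Delta(h)=\|h\|^2-2T\hat\alpha\operatorname{Tr}[\hat QN_0]-2\langle E\Pi,h\rangle\le-5\epsilon s^2T+4\epsilon s^2T=-s^2T^{3/4}.$$
On $\mathcal G$ we also have $\|E\|\le\|Y\|+\|E\Pi\|\le2s\sqrt T$. Since $\|g_0\|\le\|Y\|$, it follows that $\Delta(g_0/T)\ge-4s^2\ge\Delta(h)$.

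Off $\mathcal G$ we use $\Delta(h)-\Delta(g_0/T)\le4\|Y\|^2+6\|E\|\|Y\|$. The expected excess loss of $\hat X^{\rm g}$ is therefore at most
$$T^{-1}\,\mathbb E\Delta(g_0)+\mathbb E\big[(4\|Y\|^2+6\|E\|\|Y\|)\,\mathbf 1_{\mathcal A\cap\mathcal G^c}\big]. \tag{B.2}$$
The gain in the first term can be arbitrarily small, so we must bound the second term by a fraction of that same gain.

*Step 3: class (G).* Let $Z=\|E\|/\|E\Pi^\perp\|\ge1$, so that $\|E\|\le Z\|Y\|$. After diagonalizing $\Sigma$, we see that $Z^2$ is bounded by a sum of at most $n$ ratios $\|z\|^2/\|z\Pi^\perp\|^2$ with standard Gaussian rows $z$. Hence $\mathbb EZ^2\le n(T-2)/(T-r-2)\le2n$.

Let $M=\mathbb ES=XX^\top+T\Sigma$. We work on the range of $M$, which contains the data, and put $\zeta=\|M^{-1/2}SM^{-1/2}-I\|_{\rm op}$. We have $\|M^{-1/2}X\|_{\rm op}\le1$, and the columns of $M^{-1/2}E$ have covariance at most $I/T$. Each entry of $M^{-1/2}SM^{-1/2}-I$ thus has $L^4$ norm $O(T^{-1/2})$, so $\|\zeta\|_{L^4}\le1/2$ for large $T$. From $(1-\zeta)M\preceq S\preceq(1+\zeta)M$ we obtain
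$$\|\lambda_{r+1}\|_{L^4}\le\tfrac32\lambda_{r+1}(M)\le3\,\mathbb E\lambda_{r+1}.$$
On the gate, the integrand in (B.2) is at most $10\,TZ\lambda_{r+1}$. By Theorem 1 and Hölder's inequality, (B.2) is at most
$$\Big(-\frac{c^2}{2T}+30\,T\sqrt{2n}\ \mathbb P(\mathcal G^c)^{1/4}\Big)\,\mathbb E\lambda_{r+1}.$$
By (B.1), this is nonpositive for large $T$.

*Step 4: class (B).* If either half of the sample passes its test, then $p(Y)\ge\lambda_{r+1}^{r+1}\ge b^{2r+2}$. The halves are independent, so Markov's inequality gives $\mathbb P(\mathcal A)\le(b^{-2r-2}\,\mathbb Ep)^2$. Hence
$$\mathbb P(\mathcal A\cap\mathcal G^c)\le\sqrt{\mathbb P(\mathcal A)\,\mathbb P(\mathcal G^c)}\le b^{-2r-2}\,\mathbb Ep\cdot\mathbb P(\mathcal G^c)^{1/2}.$$
Since $\|\varepsilon_t\|\le2b$, the integrand in (B.2) is at most $16\,Tb^2$. By Theorem 3, (B.2) is at most
$$\Big(-\frac1{(r+1)T^{r+1}}+16\,T\,\mathbb P(\mathcal G^c)^{1/2}\Big)\,b^{-2r}\,\mathbb Ep .$$
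By (B.1), this is again nonpositive for large $T$. ∎

### B.2 Asymptotic analysis

*Proof of Theorem 5.* Put $q=\operatorname{Tr}[Q\Sigma_yQ^\top]$.

(i) The observed process is ergodic, so every fixed $\hat F_\ell$ converges almost surely to $F_\ell$. If $q=0$, then $QY=0$, and both possible corrections are $o(\sqrt T)$ in probability. This proves convergence. In this case $P$ is not strictly safe, because $QN=0$ for all $N\in\mathcal N_r$.

Let $q>0$. Safety then implies $0\notin\mathcal N_r$, so $\operatorname{rank}\Sigma_y>r$ and the gate eventually holds. By Step 1, applied conditionally on the signal, $\hat{\mathcal N}$ is nonempty with probability tending to one. The rank constraint is closed, $\epsilon s^2\to0$, and each fixed $\ell$ is eventually included. Almost surely, therefore, the sets $\hat{\mathcal N}$ are bounded and all their limit points lie in $\mathcal N_r$.

Fix $\alpha\in(0,1)$. The maximum over $\hat{\mathcal N}$ of the left side of (2.8) is then at most
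$$\alpha^2q-2\alpha\min_{N\in\mathcal N_r}\operatorname{Tr}[QN]+o_{\mathbb P}(1)\le-\alpha(1-\alpha)q+o_{\mathbb P}(1).$$
So, with probability tending to one, we accept and $\hat\alpha\ge\alpha$. Thus $\hat\alpha\hat Q\to Q$ in probability, which gives convergence to $P$. If $P$ is strictly safe, compactness of $\mathcal N_r$ allows the choice $\alpha=1$.

(ii) Let $N\in\mathcal N_r$. The Fourier coefficients of each $F_\ell-N\succeq0$ form an autocovariance sequence, and so does their limit $\Sigma_y(j)-\mathbf 1_{\{j=0\}}N$. Let $\{x_t'\}$ be a centered Gaussian process with these autocovariances. Let $\{\varepsilon'_t\}$ be i.i.d. $\mathcal N(0,N)$ and independent of it. Then $\operatorname{rank}X'\le r$ almost surely, and $X'+E'$ has the law of $Y$. We may therefore take $Y=X'+E'$.

Since $E'E'^\top/T\to N$ and $X'E'^\top/T\to0$ in probability,
$$T^{-1}\|PY-X'\|^2=T^{-1}\|E'-QY\|^2\to\operatorname{Tr}N-2\operatorname{Tr}[QN]+q .$$
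If $\hat X$ converges to $P$, then $T^{-1}\|\hat X-X'\|^2$ has the same limit in probability. By harmlessness, its expectation is at most $\operatorname{Tr}N$. Fatou's lemma gives $q\le2\operatorname{Tr}[QN]$, which is (2.9). ∎
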